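# How Far Can Reweighting Move the Lasso? A Sharp Threshold for Importance Weighted Transfer Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Residual importance weighted transfer learning (RIW-TL) weights source observations so that a Lasso fit lands near the target coefficient. We ask when any nonnegative weights can do this. For Gaussian designs with $p$ predictors and an $s$-sparse target, we identify an effective sample size with a sharp threshold at $2s\log(p/s)$. Above it, some weights return the target exactly, and below it none do. For sources at bounded distance, the same threshold separates zero error from inconsistency. A source of size $n$ at a large distance $d$ is worth $n/d^3$, $n/d$ or $n$ observations, according to whether the $\ell_1$ norm falls steeply, stays level or rises steeply from the target toward the source. We also determine the best sample usage rate, which can exceed that of RIW-TL by a factor of order $d$. The negative results cover all oracle and data-driven weights at once.

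## 1 Introduction

When a target sample is too small for a high-dimensional regression, a common remedy is to add data from related sources and weight them. For example, one may

(a) give a single weight to each source;

(b) keep or discard individual observations;

(c) weight each observation by an estimated density ratio.

This paper studies the limits shared by all such schemes. We observe a target sample ($k=0$) and $K$ independent source samples from
$$y_i^{(k)}=(x_i^{(k)})^\top\beta^{(k)}+\epsilon_i^{(k)},\qquad i=1,\dots,n_k,$$
where $\beta^{(0)}\in\mathbb R^p$ has $s\ge1$ nonzero entries. We allow $n_0=0$. Pool the $N=\sum_k n_k$ observations. A *weighted Lasso* is a minimizer of
$$\frac12\sum_{i=1}^N w_i(y_i-x_i^\top\beta)^2+\lambda\|\beta\|_1,\qquad w_i\ge0,\quad\lambda>0.\tag{1}$$
Let $\mathcal W$ be the random set of all such minimizers as $w$ and $\lambda$ vary. We call $w$ *exact* if, for some $\lambda$, the unique minimizer is $\beta^{(0)}$.

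### 1.1 Transfer by importance weighting

The RIW-TL method of Zhao, Zheng and Leng (2023) takes $w_i$ to be a ratio of residual densities. Its oracle version uses the true coefficients. With $\delta_k=\beta^{(k)}-\beta^{(0)}$, it keeps only observations for which $x_i^\top\delta_k$ is bounded.

If $x_i^\top\delta_1$ has a large standard deviation $d$, about $n_1/d$ source observations survive. Under a restricted eigenvalue condition, the oracle then has squared error of order $s\log p/(n_0+n_1/d)$. This suggests that distance always costs a factor $d$. It is, however, the analysis of one weighting, which leads to our question:

> *From how far away, and with how much of its sample, can a source be reweighted to the target?*

The answer depends on the slope of the $\ell_1$ norm in the direction of the source,
$$\Delta=\frac1{\sqrt s}\lim_{t\downarrow0}\frac{\|\beta^{(0)}+t\delta_1\|_1-\|\beta^{(0)}\|_1}{t}.$$

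**Table 1.** One source, no target data, unit noise variance and large $d$. Entries are orders of magnitude.

| Regime | Effective sample size | Best sample usage rate | Usage rate of RIW-TL |
|---|---|---|---|
| (i) $-\Delta\asymp d$ | $n_1/d^3$ | $1/d$ | $1/d$ |
| (ii) $\lvert\Delta\rvert\lesssim1$ | $n_1/d$ | $1/d$ | $1/d$ |
| (iii) $\Delta\asymp d$ | $n_1$ | $1$ | $1/d$ |

### 1.2 Contributions

Theorem 1 locates the threshold for exact weights, including its constant, for several sources with different covariance matrices and possibly diverging distances. Theorem 2 gives the order of the best sample usage rate for one source.

Theorems 3 and 4 show that the obstruction also applies to approximate recovery. In particular, a source with $ds\log p\ll n_1\ll d^3s\log p$ may leave every weighted Lasso essentially as far from the target as the source itself.

### 1.3 Literature review

Li, Cai and Li (2022) select whole sources, and He et al. (2024) weight them. Zhao et al. (2023) weight individual observations, and Xing, Wang and Xu (2026) do so for quantile regression. These papers analyze particular procedures. Chen and Feng (2026) prove a limitation of arbitrary nonnegative weights for support vector machines when the source labels oppose the target.

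Selecting data with knowledge of the truth is called super-teaching (Ma et al., 2018; Barak-Pelleg and Berend, 2026). Robustness auditing asks how far deletions can move ordinary least squares (Moitra and Rohatgi, 2023; Azar, Feldman and Nadler, 2025). We know of no earlier threshold for what reweighting can make the Lasso return when $p\gg N$.

Our threshold joins two known phase transitions: the $2s\log(p/s)$ law for noiseless $\ell_1$ recovery (Donoho and Tanner, 2009; Chandrasekaran et al., 2012), and the transition for linear separability (Candès and Sur, 2020). The closest relative of our cubic law is the $n^{-1/3}$ error of maximum $\ell_1$-margin classifiers (Chinot et al., 2022; Stojanovic, Donhauser and Yang, 2022). It too arises from fitting the few points near a boundary. Like the last paper, we use the comparison inequality of Gordon (1985).

### 1.4 Organization of the paper and notations

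Section 2 treats exact weights and Section 3 approximate recovery. Section 4 discusses the scope of the results. All proofs are in the supplement.

**Notations.** Let $S$ be the support of $\beta^{(0)}$, $z_0=\operatorname{sgn}(\beta^{(0)})$ and $r_i=y_i-x_i^\top\beta^{(0)}$. Let $\mathcal Z$ be the subdifferential of $\|\cdot\|_1$ at $\beta^{(0)}$, and put
$$g(\theta)=\max_{z\in\mathcal Z}z^\top\theta=z_0^\top\theta+\|\theta_{S^c}\|_1,\qquad \mathcal D=\{\theta:g(\theta)\le0\}.$$
Thus $\Delta=g(\delta_1)/\sqrt s$.

Sample $k$ has predictor covariance $\Sigma_k$ and noise variance $\sigma_k^2$. We write $\|\cdot\|$ for the Euclidean norm, and
$$|\theta|_k^2=\theta^\top\Sigma_k\theta,\qquad d_k=|\delta_k|_k,\qquad \nu_k^2=d_k^2+\sigma_k^2.$$
The index $k$ runs over nonempty samples, and we drop the subscript $1$ when there is one source. The constants $c$, $C$ and those in $\lesssim$ and $\asymp$ depend only on $K$ and the fixed numbers $\kappa,\gamma$ below. "W.h.p." means with probability tending to one.

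## 2 Exact Weighting

### 2.1 The choice of weights

Define the best sample usage rate and the depth of the target by
$$\rho^*=\sup_{w\text{ exact}}\frac{\sum_iw_i}{N\max_iw_i},\qquad \operatorname{dep}=\min_{\theta\in\mathcal D\setminus\{0\}}\#\{i:r_ix_i^\top\theta<0\}.$$
When the nonzero weights are comparable, as in RIW-TL, the ratio defining $\rho^*$ is of the order of the fraction of observations kept. The second quantity is the regression depth of Rousseeuw and Hubert (1999), restricted to directions in $\mathcal D$.

**Proposition 1.** *If $\operatorname{dep}\ge1$, exact weights exist and*
$$N\rho^*=\inf_{\theta\in\mathcal D}\sum_i(1-r_ix_i^\top\theta)_+\ \ge\ \operatorname{dep}.$$
*They still exist if further observations are added to (1) with weights fixed at one.*

The last statement covers the convention of RIW-TL that target observations are not reweighted.

### 2.2 The effective sample size

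We use the following conditions.

**Condition 1.** $K$ is fixed and $p/s\to\infty$. The predictors $x_i^{(k)}\sim N(0,\Sigma_k)$ and errors $\epsilon_i^{(k)}\sim N(0,\sigma_k^2)$, $\sigma_k>0$, are all independent. Each $\Sigma_k$ has unit diagonal and eigenvalues in $[1/\kappa,\kappa]$.

**Condition 2.** The union $T$ of the supports of $\beta^{(0)},\dots,\beta^{(K)}$ has at most $\kappa s$ elements.

**Condition 3.** One of the following holds: (a) $n_0/s\to\infty$; (b) every nonzero $n_k$ is at least $N/\kappa$; (c) $d_k\le\kappa\sigma_k$ for all $k$.

The covariance matrices need not be close to one another. A single source with no target data satisfies Condition 3(b) at any distance.

For $\theta\ne0$, the angle between the random variables $x_i^\top\theta$ and $r_i$ in sample $k$ is
$$\alpha_k(\theta)=\arccos\frac{\theta^\top\Sigma_k\delta_k}{|\theta|_k\nu_k}.$$
With $\psi(\alpha)=(\alpha-\sin\alpha\cos\alpha)/\pi$, set
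$$R_k(\theta)^2=n_k|\theta|_k^2\,\psi\{\alpha_k(\theta)\},\qquad R(\theta)^2=\sum_kR_k(\theta)^2.$$
Here $R(\theta)^2$ is the expected sum of $(x_i^\top\theta)^2$ over the observations with $r_ix_i^\top\theta<0$. Only these observations resist a move in direction $\theta$. The *effective sample size* is
$$n_{\rm eff}=s\inf_{g(\theta)<0}\frac{R(\theta)^2}{g(\theta)^2}.\tag{2}$$
It is a one-sided analogue of the Lasso compatibility constant.

**Proposition 2.** *Assume Conditions 1 and 2.*

*(i) For one source and $n_0=0$,*
$$n_{\rm eff}\asymp n_1\frac{(\sigma+\Delta_+)^3}{(\sigma+d)(\sigma+|\Delta|)^2}.$$

*(ii) If in addition $\Delta/\sigma\to-\infty$, then $n_{\rm eff}\sim2n_1\sigma^3/(3\pi d\Delta^2)$.*

*(iii) If two contrasts $\delta_1,\delta_2$ form an angle $\varphi$, then $n_{\rm eff}\gtrsim\min(n_1,n_2)\varphi^3$.*

By (iii), two sources that are nearly useless separately can be fully effective together, however distant they are.

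### 2.3 Properties of the best weights

**Theorem 1 (Threshold for exact weights).** *Assume Conditions 1–3 and fix $\gamma\in(0,1)$.*

*(i) If $n_{\rm eff}\ge(1+\gamma)\,2s\log(p/s)$, then w.h.p. $\operatorname{dep}\ge1$, so exact weights exist.*

*(ii) If $p/N\to\infty$ and $n_{\rm eff}\le(1-\gamma)\,2s\log(p/N)$, then w.h.p. $\beta^{(0)}\notin\mathcal W$.*

*(iii) If $\log(1+\max_kd_k/\sigma_k)=o\{\log(p/s)\}$, the conclusion of (ii) holds whenever $n_{\rm eff}\le(1-\gamma)\,2s\log(p/s)$.*

Parts (i) and (iii) give a sharp threshold for every sublinear sparsity level. The next example shows that no norm of the contrast determines it.

**Corollary 1.** *Let $K=1$, $n_0=0$ and $\Sigma_1=I$. Let the nonzero entries of $\beta^{(0)}$ have equal magnitude, and put $d=\|\beta^{(0)}\|/2$. Suppose $d/\sigma\to\infty$ and $\log(d/\sigma)=o\{\log(p/s)\}$. The critical value of $n_1$ is asymptotic to*
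$$\begin{cases}3\pi(d/\sigma)^3\,s\log(p/s),&\beta^{(1)}=\tfrac12\beta^{(0)},\\ 4s\log(p/s),&\beta^{(1)}=\beta^{(0)},\\ 2s\log(p/s),&\beta^{(1)}=\tfrac32\beta^{(0)}.\end{cases}$$

The cube has a simple heuristic explanation. Only about $n_1\sigma/d$ observations resist a move toward the source. Irrelevant predictors can neutralize them at an $\ell_1$ cost of about $\{n_1\sigma^3/(d\log p)\}^{1/2}$. The move saves $\sqrt s\,d$ in penalty, and the two amounts balance when $n_1\asymp(d/\sigma)^3s\log p$.

**Theorem 2 (Best sample usage rate).** *For one source and $n_0=0$, under the assumptions of Theorem 1(i), w.h.p.*
$$\rho^*\asymp\frac{\sigma+\Delta_+}{\sigma+d}.$$

**Difference between RIW-TL and the best weights.** RIW-TL centers the weighted residual conditionally on each $x_i$, and uses a fraction of order $\sigma/(\sigma+d)$ of the source. Theorem 2 shows that exact weights can do no better when $\Delta_+\lesssim\sigma$. When $\Delta\asymp d$, the penalty can balance the pull of the source, and a constant fraction is usable at any distance.

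## 3 Approximate Recovery

At bounded distances, the threshold for exactness is also the threshold for consistency.

**Theorem 3 (All or nothing).** *Assume Condition 1 and fix $\gamma\in(0,1)$. Suppose $\sigma_k\in[1/\kappa,\kappa]$ and $d_k\le\kappa$ for all $k$, and $\min_{j\in S}|\beta_j^{(0)}|\ge1/(\kappa\sqrt s)$. If $n_{\rm eff}\le(1-\gamma)\,2s\log(p/s)$, then w.h.p.*
$$\inf_{\beta\in\mathcal W}\|\beta-\beta^{(0)}\|\ge c>0.$$

For a distant source with a smaller $\ell_1$ norm, the error is much larger.

**Theorem 4 (Cubic barrier).** *Assume Condition 1 with $K=1$, and $N\le p^{1-\gamma}$ for a fixed $\gamma\in(0,1)$. Suppose $D=\|\beta^{(0)}\|_1-\|\beta^{(1)}\|_1>0$ and*
$$(n_0+1)d^2+n_0\sigma_0^2+\frac{n_1\sigma_1^3}{d}=o(D^2\log p).\tag{3}$$
*Then w.h.p.*
$$\inf_{\beta\in\mathcal W}\|\beta-\beta^{(0)}\|\ge(1-\gamma)\frac D{\sqrt s}.$$

Take the first case of Corollary 1 with unit noise variances, and add a target sample. Then $D=\sqrt s\,d$, and (3) reduces to $n_0+n_1/d^3=o(s\log p)$. In this range, no weighting closes any fixed fraction of the gap between source and target, even if $n_1/d\gg s\log p$.

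**Remark 1.** This does not contradict Theorem 1 of Zhao et al. (2023), which assumes restricted eigenvalues bounded below for both the target and the selected source observations. The latter satisfy $|x_i^\top\delta|\le M$. If $\Delta\le0$, then $\delta$ lies in the restricted eigenvalue cone, so the source eigenvalue is at most $M^2/\|\delta\|^2$. Their assumption therefore excludes regimes (i) and (ii) of Table 1 as $d\to\infty$. The contrasts in their main simulation all have $\Delta\ge0$, so regime (i) does not arise there.

## 4 Discussion

The quantity $n_{\rm eff}$ measures what reweighting can express, which differs from what a source knows about the target. Exact weights use $\beta^{(0)}$, as the RIW-TL oracle does. With $n_0=0$, Theorem 1 applies equally to any other sparse vector, including an independent pilot estimate. A small oracle error is therefore not, by itself, evidence of transferred information. The negative results do constrain practical methods, since they hold for every estimator whose final step is (1).

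We have assumed Gaussian data and fixed $K$. When $d_k/\sigma_k$ grows like a power of $p/s$, the logarithms in parts (i) and (ii) of Theorem 1 differ, and we have not determined the sharp constant. Nonconvex penalties and a separate debiasing step, as in Trans-Lasso, fall outside (1).

---

# Supplement

Section S.1 collects four lemmas. Sections S.2 and S.3 prove the results of Sections 2 and 3. We use the minimax theorem for continuous convex–concave functions on convex sets, one of which is compact. We write $\operatorname{soft}(y,q)=\operatorname{sgn}(y)(|y|-q)_+$, applied coordinatewise.

## S.1 Auxiliary lemmas

In any inner product space, the angle between nonzero $a$ and $b$ satisfies
$$\angle(a,b)\le\pi\|a-b\|/\|a\|.\tag{A.1}$$
Let $c_k(\theta)=\theta^\top\Sigma_k\delta_k/d_k^2$, with $c_k=0$ if $d_k=0$. Define
$$\bar\alpha(\theta)=\max_k\alpha_k(\theta),\qquad m(\theta)=\max_kn_k\alpha_k(\theta),\qquad m_*=\inf_{\theta\in\mathcal D\setminus\{0\}}\frac{R(\theta)^2}{\bar\alpha(\theta)^2\|\theta\|^2}.$$

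**Lemma 1.** *Under Condition 1, (a) holds. If Condition 2 also holds, so do (b)–(d).*

*(a) In sample $k$, $R_k(\theta)^2=n_k\mathbb E[(x^\top\theta)^2\mathbf 1\{rx^\top\theta<0\}]\asymp n_k\alpha_k^3\|\theta\|^2$, and $R_k$ is convex. Also $\mathbb E[(x^\top\theta)^4\mathbf 1\{rx^\top\theta<0\}]\lesssim\alpha_k^5\|\theta\|^4$.*

*(b) $\|\theta_{T^c}\|\le\|\theta-c_k\delta_k\|\lesssim\alpha_k\|\theta\|$ for every $k$.*

*(c) If $\|u\|\le\|\theta_{T^c}\|$, then $R(\theta-u)\le R(\theta)+C_1\sqrt{m(\theta)}\,\|u\|$.*

*(d) $m(\theta)\gtrsim m_*\gtrsim n_0$ on $\mathcal D\setminus\{0\}$. Under Condition 3(b) or 3(c), $m_*\asymp N\inf_{\mathcal D\setminus\{0\}}\bar\alpha\gtrsim n_{\rm eff}$.*

*Proof.* (a) Use polar coordinates in the Gaussian plane spanned by $r$ and $x^\top\theta$. Their signs differ on two wedges of angle $\alpha_k$. The two expectations equal
$$\frac2\pi|\theta|_k^2\int_0^{\alpha_k}\sin^2t\,dt\qquad\text{and}\qquad\frac8\pi|\theta|_k^4\int_0^{\alpha_k}\sin^4t\,dt.$$
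Convexity holds because $R_k/\sqrt{n_k}$ is the $L^2$ norm of $(-\operatorname{sgn}(r)x^\top\theta)_+$.

(b) The vector $\delta_k$ vanishes off $T$. If $a$ is the $\Sigma_k$-angle between $\theta$ and $\delta_k$, then $\cos\alpha_k=(d_k/\nu_k)\cos a$. Hence $|\theta-c_k\delta_k|_k=|\theta|_k\sin a\le|\theta|_k\sin\alpha_k$. The case $d_k=0$ is immediate.

(c) The inequality $(a+b)_+\le a_++|b|\mathbf 1\{a+b>0\}$ gives
$$R_k(\theta-u)\le R_k(\theta)+\big(n_k\mathbb E[(x^\top u)^2\mathbf 1\{rx^\top(\theta-u)<0\}]\big)^{1/2}.$$
By polar coordinates, the expectation is at most $2|u|_k^2\alpha_k(\theta-u)/\pi$. By (A.1) and (b), $\alpha_k(\theta-u)\lesssim\alpha_k(\theta)$. Now combine the samples by the triangle inequality.

(d) The first claim follows from (a) and $\alpha_0=\pi/2$. Under Condition 3(b) or 3(c), $R^2\asymp N\bar\alpha^3\|\theta\|^2$, which gives the order of $m_*$. For a unit $\theta\in\mathcal D$, put $\theta'=\theta-\bar\alpha(\theta)z_0/\sqrt s$. Then $g(\theta')\le-\sqrt s\,\bar\alpha(\theta)$, $\|\theta'\|\le1+\pi$ and $\bar\alpha(\theta')\lesssim\bar\alpha(\theta)$. Inserting $\theta'$ in (2) gives $n_{\rm eff}\lesssim N\bar\alpha(\theta)$. ∎

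The next lemma is a version for several matrices of the Gaussian min–max theorem (see Thrampoulidis, Oymak and Hassibi, 2015).

**Lemma 2.** *Let $\mathcal A$ be a finite disjoint union of compact sets, and let $V_a$ be a compact set that is constant on each piece. Let $f(a,v)$ and $b_k(a)$ be continuous, where $v=(v_k)_k$. Let the matrices $G_k$ and vectors $\zeta_k,h_k$ have independent standard normal entries. Then*
$$\begin{aligned}&\mathbb P\Big\{\min_a\max_{v\in V_a}\Big[f+\sum_kv_k^\top G_kb_k\Big]\le0\Big\}\\&\qquad\le2^{K+1}\,\mathbb P\Big\{\min_a\max_{v\in V_a}\Big[f+\sum_k\big(\|b_k\|v_k^\top\zeta_k+\|v_k\|h_k^\top b_k\big)\Big]\le0\Big\}.\end{aligned}$$

*Proof.* Gordon's (1985) inequality states the following. Suppose two finite centered Gaussian arrays $U_{av},U'_{av}$ have equal covariances within each row $a$, and those of $U$ are at least those of $U'$ across rows. Then $\min_a\max_v(f+U)$ is stochastically at least as large as $\min_a\max_v(f+U')$.

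Add $\sum_k\xi_k\|v_k\|\|b_k\|$, with independent standard normal $\xi_k$, to the first process of the lemma. Its covariance then exceeds that of the second by
$$\sum_k(\|b_k\|\|b_k'\|-b_k^\top b_k')(\|v_k\|\|v_k'\|-v_k^\top v_k')\ge0,$$
with equality within rows. The comparison extends to compact sets by finite nets and continuity. Finally, all $\xi_k$ are negative with probability at least $2^{-K-1}$, and the added term is then nonpositive. ∎

**Lemma 3.** *Let $\chi_1,\dots,\chi_n$ be independent $N(0,I_3)$ vectors, and fix a unit vector $e$. For a unit vector $u$ at angle $\alpha$ from $e$, let $f_i(u)=(-\operatorname{sgn}(e^\top\chi_i)u^\top\chi_i)_+$. Fix $\eta\in(0,1)$. For $M\ge1$, with probability at least $1-C_\eta/M$,*
$$\Big\{\sum_{i\notin J}f_i(u)^2\Big\}^{1/2}\ge(1-\eta)\sqrt{n\psi(\alpha)}-C_\eta\alpha\sqrt M$$
*for all $u$ and all sets $J$ with $|J|\le M$.*

*Proof.* Let $B$ be a large constant depending on $\eta$. If $n\alpha\le BM$, the right side is nonpositive for large $C_\eta$. It remains to treat the shells $\alpha\in[a,2a]$ with $a=2^lBM/n\le\pi$, $l\ge0$.

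Put $F_i=\|\chi_i\|\mathbf 1\{|e^\top\chi_i|\le2a\|\chi_i\|\}$. On the shell,
$$f_i(u)\le2aF_i,\qquad|f_i(u)-f_i(u')|\le\|u-u'\|F_i,\qquad\mathbb EF_i^j\lesssim a\quad(1\le j\le8).$$
Take an $\eta'a$-net of the shell with $O(\eta'^{-2})$ points. By Chebyshev's inequality, with probability at least $1-C_{\eta'}/(na)$ we have $\sum_i(F_i^2+F_i^4)\lesssim na$, and $\sum_if_i(u)^2\ge(1-\eta')n\psi(\alpha)$ on the net.

Both $(\sum_if_i^2)^{1/2}$ and $\sqrt{n\psi(\alpha)}$ are then $C\sqrt{na}$-Lipschitz on the shell. So the bound extends to the whole shell with factor $1-C\eta'$. Moreover,
$$\sum_{i\in J}f_i^2\le4a^2\Big(M\sum_iF_i^4\Big)^{1/2}\lesssim na^3/\sqrt B.$$
Choose $\eta'$ small and $B$ large, and sum the failure probabilities over $l$. ∎

The last lemma gives the $\ell_1$ quotient property (Wojtaszczyk, 2010) with its sharp constant for our pooled design matrix $X$.

**Lemma 4.** *Assume Condition 1 and $p/N\to\infty$, and let $\tau=\sqrt{2\log(p/N)}$. For fixed $\eta\in(0,1)$, w.h.p., for all $v\in\mathbb R^N$ and $e\in\mathbb R^p$,*
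$$\|X^\top v\|_\infty\ge(1-\eta)\tau\|v\|,\qquad\|Xe\|\le(1+\eta)\tau\|e\|_1+C_\eta(\sqrt N+\tau)\|e\|.$$

*Proof.* It suffices to prove this with $C\eta$ in place of $\eta$, for small $\eta$. For a unit $v$, the vector $Y=X^\top v$ is Gaussian with covariance $\Sigma_v=\sum_k\|v_k\|^2\Sigma_k$. This matrix has unit diagonal and norm at most $\kappa$. Fix an $\eta$-net of the unit sphere with at most $(3/\eta)^N$ points.

We have $\mathbb E\|\operatorname{soft}(Y,\tau)\|^2\lesssim pe^{-\tau^2/2}=N$. By Gaussian concentration, w.h.p. $\|\operatorname{soft}(Y,\tau)\|\le C_\eta(\sqrt N+\tau)$ throughout the net. The second bound follows from $Y^\top e\le\tau\|e\|_1+\|\operatorname{soft}(Y,\tau)\|\|e\|$ and $\|Xe\|\le(1-\eta)^{-1}\max_{\rm net}v^\top Xe$.

For the first bound, let $F(Y)\le\|Y\|_\infty$ be the average of the $N$ largest $|Y_j|$. This is an $N^{-1/2}$-Lipschitz norm. Since $F(Y)\le\tau+\|\operatorname{soft}(Y,\tau)\|/\sqrt N$, we have $\mathbb EF\le\tau+C$.

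Let $W=\#\{j:|Y_j|>(1-\eta)\tau\}$, so that $\mathbb EW/N\to\infty$. For an even function $\phi$, the Hermite expansion gives $\operatorname{cov}\{\phi(Y_j),\phi(Y_l)\}\le(\Sigma_v)_{jl}^2\operatorname{var}\phi(Y_j)$. Since $\sum_l(\Sigma_v)_{jl}^2\le\kappa$, we get $\operatorname{var}W\le\kappa\mathbb EW$. Hence $\mathbb EF\ge(1-\eta-o(1))\tau$.

Concentration now gives $|F-\tau|\le3\eta\tau$ throughout the net w.h.p. Because $F$ is a norm, its supremum over the sphere is at most $(1+3\eta)\tau/(1-\eta)$. Its infimum is therefore at least $(1-C\eta)\tau$. ∎

## S.2 Proofs in Section 2

### Proof of Proposition 1

Let $\xi_i=r_ix_i$ and $\mathcal K=\{\lambda z:\lambda\ge0,\ z\in\mathcal Z\}$. This is a polyhedral cone with polar $\mathcal D$. The vector $\beta^{(0)}$ minimizes (1) if and only if $\sum_iw_i\xi_i\in\lambda\mathcal Z$.

We claim that $\operatorname{cone}\{\xi_i\}-\mathcal K=\mathbb R^p$. Otherwise a separating vector $\theta\ne0$ would lie in $\mathcal D$ and satisfy $\xi_i^\top\theta\ge0$ for all $i$, contrary to $\operatorname{dep}\ge1$.

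Let $b$ be the sum of $r_ix_i$ over any added observations. Applying the claim to $z_0-b-\sum_i\xi_i$ gives weights $w_i\ge1$ with $b+\sum_iw_i\xi_i\in z_0+\mathcal K$. So $\beta^{(0)}$ is a minimizer for some $\lambda\ge1$.

When all weights are positive, any other minimizer $\beta^{(0)}+\theta$ has the same fitted values and the same $\ell_1$ norm. Then $X\theta=0$ and $\theta\in\mathcal D$, which forces $\theta=0$. Thus these weights are exact.

Now take $b=0$. Any $w\in[0,1]^N$ with $\sum_iw_i\xi_i\in\mathcal K$ becomes exact after adding an arbitrarily small positive multiple of the weights just found. Therefore
$$N\rho^*=\max_{w\in[0,1]^N}\inf_{\theta\in\mathcal D}\sum_iw_i(1-\xi_i^\top\theta)=\inf_{\theta\in\mathcal D}\sum_i(1-\xi_i^\top\theta)_+.$$
Each term with $\xi_i^\top\theta\le0$ is at least one, so the right side is at least $\operatorname{dep}$. ∎

### Proof of Proposition 2

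(i) Scale $\theta$ so that $|\theta|_1=\nu$, and put
$$a=(\sigma^2+|\theta-\delta|_1^2)^{1/2}=2\nu\sin(\alpha/2).$$
Then $R(\theta)^2\asymp n_1a^3/\nu$. Since $g(\theta)\ge g(\delta)-\sqrt{|T|}\,\|\theta-\delta\|$,
$$-g(\theta)/\sqrt s\le-\Delta+Ca.\tag{B.1}$$
Hence $a\gtrsim\sigma+\Delta_+$ on $\mathcal D$. When $g(\theta)<0$, we also get
$$\frac{sR(\theta)^2}{g(\theta)^2}\gtrsim\frac{n_1a^3}{\nu(|\Delta|+a)^2}.\tag{B.2}$$
The right side increases in $a$, which proves the lower bound.

For the upper bound, take $\theta^\circ=\delta-(2\Delta_++\sigma)z_0/\sqrt s$. Then $g(\theta^\circ)=-\sqrt s(\sigma+|\Delta|)$. Since $|\Delta|\lesssim d$, we have $\|\theta^\circ\|\lesssim\nu$. By (A.1) in $L^2$, $\alpha(\theta^\circ)\lesssim(\sigma+\Delta_+)/\nu$. Insert these bounds in (2). We have also shown that
$$\inf_{\mathcal D\setminus\{0\}}\alpha\asymp\alpha(\theta^\circ)\asymp\frac{\sigma+\Delta_+}{\sigma+d}.\tag{B.3}$$

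(ii) Here $d/\sigma\to\infty$. Since $\psi(\alpha)\sim2\alpha^3/(3\pi)$ at zero, the choice $\theta=\delta$ gives the stated value as an upper bound. By (B.2), any $\theta$ that does at least as well has $a\lesssim\sigma$. For such $\theta$, (B.1) gives $|g(\theta)|\le(1+o(1))\sqrt s|\Delta|$, while $R(\theta)^2\ge n_1\nu^2\psi(\sigma/\nu)$. This gives the matching lower bound.

(iii) If $\alpha_k<\pi/2$, then $c_k>0$, and Lemma 1(b) with (A.1) gives $\angle(\theta,\delta_k)\lesssim\alpha_k$. The same bound is trivial otherwise. So $\varphi\lesssim\alpha_1+\alpha_2$. Conclude by Lemma 1(a) and the bound $g(\theta)^2\le s\|\theta\|^2$, valid when $g(\theta)<0$. ∎

### Proof of Theorem 1

**Part (i).** By Lemma 1(d) and Condition 3, $m_*/s\to\infty$. We prove the stronger statement
$$\operatorname{dep}>M:=cm_*\quad\text{w.h.p.}\tag{B.4}$$
Let $q^2=2(1+\gamma)\log(p/s)$. The hypothesis implies $R+qg\ge0$ on $\mathbb R^p$. Fix $\eta\in(0,1)$ with
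$$(1-\eta)\sqrt{1+\gamma}\ge1+\eta\sqrt{K+1},\tag{B.5}$$
and let $\eta'$ be a much smaller constant.

*Step 1. A population certificate at each scale.* For $\mu>0$, let $\mathcal C_\mu$ consist of $0$ and all $\theta$ such that $n_k\alpha_k(\theta)\le\mu$ for every $k$ with $n_k\ge\mu$. Each constraint reads $\theta^\top\Sigma_k\delta_k\ge\nu_k|\theta|_k\cos(\mu/n_k)$ with a positive cosine. So $\mathcal C_\mu$ is a convex cone. It contains $\{m\le\mu\}$, and $m\le\pi\mu$ on it.

Put $B=C_1\sqrt{\pi\mu}/q$. We claim that there are $t=(t_k)\ge0$ and $z\in\mathcal Z$ with $\|t\|\le1$, $\|z_{T^c}\|\le B$ and
$$\sum_kt_kR_k(\theta)+qz^\top\theta\ge0\qquad\text{for all }\theta\in\mathcal C_\mu.\tag{B.6}$$
By the minimax theorem, it suffices to show that the maximum over $(t,z)$ is nonnegative for each $\theta\in\mathcal C_\mu$. By minimax again, that maximum equals
$$R(\theta)+q\inf_{u:\,u_T=0}\{g(\theta-u)+B\|u\|\}.$$
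Clipping each $u_j$ to the segment between $0$ and $\theta_j$ increases neither term, so we may assume $\|u\|\le\|\theta_{T^c}\|$. Lemma 1(c) then gives
$$R(\theta)+qg(\theta-u)+qB\|u\|\ge R(\theta-u)+qg(\theta-u)\ge0.$$

*Step 2. Gaussian comparison.* Let $b_k(\theta)=\Sigma_k^{1/2}(\theta-c_k\delta_k)$. In sample $k$, the process $\theta\mapsto x_i^\top(\theta-c_k\delta_k)$ is independent of $(x_i^\top\delta_k,\epsilon_i)$. Conditionally on these pairs, the process $-\operatorname{sgn}(r_i)x_i^\top\theta$ is distributed as
$$-\operatorname{sgn}(r_i)c_kx_i^\top\delta_k+(G_kb_k)_i.$$
If $\operatorname{dep}\le M$, there are a unit $\theta\in\mathcal D$ and a set $J$ with $|J|\le M$ such that these numbers are nonpositive off $J$. Apply Lemma 2 with $a=(\theta,J)$ and $V_a=\{v\ge0:\|v\|\le1,\ v_J=0\}$. It suffices to show that w.h.p. the comparison maximum is positive for every $(\theta,J)$.

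After absorbing signs into $\zeta$, the coefficient of $v_i$ in the comparison process is
$$-\operatorname{sgn}(r_i)(c_kx_i^\top\delta_k+\|b_k\|\zeta_i).$$
Let $\hat R_k$ be the norm of its positive part over the indices of sample $k$ outside $J$. Write $h_k^\top b_k(\theta)=-H_k^\top\theta$. The vectors $H_k$ are independent centered Gaussians, with $\operatorname{cov}H_k\preceq\Sigma_k$ and $H_k^\top\delta_k=0$.

Take $v_k$ proportional to the positive part just described. This shows that the maximum is positive if, for some $t'\ge0$,
$$\sum_kt_k'\hat R_k-H^\top\theta>0,\qquad\text{where }H=\sum_{k\in A}t_k'H_k,\quad A=\{k:\hat R_k>0\}.\tag{B.7}$$

The variables $r_i$ and $c_kx_i^\top\delta_k+\|b_k\|\zeta_i$ are linear forms in a three-dimensional standard Gaussian vector. They make an angle $\alpha_k$, and the second has standard deviation $|\theta|_k$. Also $\alpha_k\le R(\theta)/\sqrt{m_*}$. If $c$ is small enough, Lemma 3 therefore gives, w.h.p. and for all $(\theta,J,k)$,
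$$\hat R_k\ge R_k(\theta)-2\eta'R(\theta).\tag{B.8}$$

*Step 3. The coordinates outside $T$.* For $l\ge0$, let $\mu_l=2^l\inf_{\mathcal D\setminus\{0\}}m$, so that $\mu_0/s\to\infty$. Take $(t,z)$ from (B.6) at $\mu_l$, and set $t_k'=t_k+\eta$. For each fixed subset $A$ of samples, define $H$ as in (B.7) and
$$E=\operatorname{soft}(H_{T^c}+qz_{T^c},\,q).$$

At most $B^2/\eta^2$ coordinates outside $T$ have $|z_j|>\eta$, and for these $|E_j|\le|H_j|$. For the others, $|E_j|\le(|H_j|-(1-\eta)q)_+$. Since $\operatorname{var}H_j\le(1+\eta\sqrt{K+1})^2$, (B.5) gives $\mathbb EE_j^2\lesssim s/p$ in the second case. Thus, uniformly in $l$,
$$\mathbb E\|E\|^2\lesssim\mu_l/q^2+s=o(\mu_l).$$
By Gaussian concentration, $\mathbb P(\|E\|>\eta'\sqrt{\mu_l})\le\exp(-c\eta'^2\mu_l)$. Summing over $l$ and $A$ shows that w.h.p. $\|E\|\le\eta'\sqrt{\mu_l}$ for all of them.

*Step 4. Conclusion.* Given $(\theta,J)$, take the least $l$ with $m(\theta)\le\mu_l$. Then $\theta\in\mathcal C_{\mu_l}$ and $\mu_l\le2m(\theta)$.

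Define $z'$ by $z'_T=z_T$ and $qz'_{T^c}=qz_{T^c}+H_{T^c}-E$. Then $z'\in\mathcal Z$, so $z'^\top\theta\le g(\theta)\le0$. Applying Lemma 1(a) and (b) to the sample that attains $m(\theta)$,
$$qz^\top\theta+H_{T^c}^\top\theta_{T^c}\le\|E\|\|\theta_{T^c}\|\lesssim\eta'R(\theta).$$
Because $H_k^\top\delta_k=0$ and $\delta_k$ vanishes off $T$,
$$|H_T^\top\theta_T|\le\sum_kt_k'\|(H_k)_T\|\,\|\theta-c_k\delta_k\|=O_p\big(\sqrt{s/m_*}\big)R(\theta),$$
uniformly in $\theta$. Together with (B.6) and (B.8), these bounds show that the left side of (B.7) is at least
$$\{\eta-C\eta'-o_p(1)\}R(\theta).$$
This is positive w.h.p. for small $\eta'$, which proves (B.4).

**Part (ii).** Choose $\theta$ with
$$g(\theta)=-1,\qquad R(\theta)^2\le\min\{(1-\gamma/2)\tau^2,\ 2n_{\rm eff}/s\}.\tag{B.9}$$
Let $Q^2=\sum_i(x_i^\top\theta)^2\mathbf 1\{r_ix_i^\top\theta<0\}$. By Lemma 1(a), it has mean $R^2$ and variance $O(R^4/m_*)$. By Lemma 1(d), either $m_*\to\infty$ or $m_*\gtrsim R^2$. In both cases the variance is $o(\tau^4)$, so w.h.p. $Q^2\le(1-\gamma/4)\tau^2$.

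Suppose $\beta^{(0)}$ minimizes (1). Then $v_i=w_ir_i/\lambda$ satisfies $X^\top v\in\mathcal Z$ and $v_ir_i\ge0$. Lemma 4 gives
$$1\le-v^\top X\theta\le\|v\|Q\le\frac Q{(1-\eta)\tau}.$$
For small $\eta$ the right side is less than one, a contradiction.

**Part (iii).** Since $\alpha_k\ge\sigma_k/\nu_k$, we have $n_{\rm eff}\gtrsim N\min_k(\sigma_k/\nu_k)^3$. The hypotheses then give $\log(p/N)\ge(1-o(1))\log(p/s)$. Apply (ii) with $\gamma/2$. ∎

### Proof of Corollary 1

In the first case $\Delta=-d$, and Proposition 2(ii) applies. In the second, $\alpha\equiv\pi/2$ and $n_{\rm eff}=n_1/2$.

In the third, take a unit $\theta$ with $g(\theta)<0$ and put $u=-z_0^\top\theta/\sqrt s\in(0,1]$. Then $|g(\theta)|\le u\sqrt s$ and $\cos\alpha=-ud/\nu$. The function
$$\psi\{\arccos(-y)\}=\frac12+\frac{\arcsin y+y\sqrt{1-y^2}}\pi$$
is positive and concave on $[0,1]$. Hence $\psi(\alpha)/u^2$ is smallest at $u=1$, where $|g(\theta)|=\sqrt s$. So $n_{\rm eff}=n_1\psi\{\arccos(-d/\nu)\}\sim n_1$. Apply Theorem 1 in each case. ∎

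### Proof of Theorem 2

The lower bound follows from Proposition 1, (B.4), Lemma 1(d) and (B.3).

For the upper bound, let $\alpha=\alpha(\theta^\circ)$. If $\alpha>1$, use $\rho^*\le1$. Otherwise take a positive multiple $\theta$ of $\theta^\circ$ such that
$$r_ix_i^\top\theta=Z(Z\cos\alpha+Z'\sin\alpha)/\alpha^2,$$
where $Z,Z'$ are independent standard normal variables. With $a=Z/\alpha$,
$$(1-r_ix_i^\top\theta)_+\le(1+|aZ'|-a^2/2)_+.$$
The density of $a$ is at most $\alpha$, so the first two moments of the right side are $O(\alpha)$. Also $n_1\alpha\gtrsim n_{\rm eff}\to\infty$. Chebyshev's inequality and Proposition 1 give $\rho^*\lesssim\alpha$ w.h.p. Conclude by (B.3). ∎

## S.3 Proofs in Section 3

For $\beta=\beta^{(0)}+e\in\mathcal W$, put $v_i=w_i(y_i-x_i^\top\beta)/\lambda$ and $z=X^\top v$. The optimality conditions give
$$\|z\|_\infty\le1,\qquad z^\top\beta=\|\beta\|_1,\qquad v_i(y_i-x_i^\top\beta)\ge0.\tag{C.1}$$
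On the event of Lemma 4, $\|v\|\le1/\{(1-\eta)\tau\}$ for all $\beta\in\mathcal W$ simultaneously. We take $\eta\le1/2$.

### Proof of Theorem 3

Here $R(\theta)^2\asymp N\|\theta\|^2$ and $n_{\rm eff}\asymp N$. Hence $\tau^2\ge(2-o(1))\log(p/s)$ and $N\lesssim s\tau^2$. Choose $\theta$ as in (B.9). Then $\|\theta\|\lesssim s^{-1/2}$.

Let $a=X\theta$, let $t=B/\sqrt s$ for a large constant $B$, and define
$$I=\{i:a_ir_i<0\ \text{ or }\ t|r_i|<|a_i|\}.$$
Given $x_i$, the density of $r_i$ is bounded. So $\mathbb E\|a_I\|^2\le R(\theta)^2+CN/(Bs)$, and $\operatorname{var}\|a_I\|^2\lesssim N/s^2\lesssim\tau^2$. For $B$ large enough, w.h.p.
$$\|a_I\|\le(1-\gamma/8)\tau,\qquad\|r\|\lesssim\tau\sqrt s.$$

Consider $\beta\in\mathcal W$ with $\|e\|\le1$. By (C.1),
$$\|e\|_1-2\sqrt s\|e\|\le\|\beta\|_1-\|\beta^{(0)}\|_1\le z^\top e\le v^\top r\lesssim\sqrt s.\tag{C.2}$$
In particular, $t\|e\|_1\le CB$.

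For $j\in S$, $z_j$ differs from $(z_0)_j$ only if $|e_j|\ge|\beta_j^{(0)}|$. This happens for at most $\kappa^2s\|e\|^2$ indices, so
$$z^\top\theta\le-1+C\|e\|.\tag{C.3}$$

For $i\notin I$, we claim that $v_i(tx_i^\top e-a_i)\le t|v_i||x_i^\top e|$. This is clear if $v_ia_i\ge0$. Otherwise, by symmetry, suppose $a_i>0>v_i$. Then $x_i^\top e\ge r_i\ge a_i/t$, and the left side is nonpositive. Summing over all $i$ gives
$$tz^\top e-z^\top\theta\le\|v\|(\|a_I\|+t\|Xe\|).$$
Inserting (C.2), (C.3) and Lemma 4, we obtain
$$1+t\|e\|_1-(2B+C)\|e\|\le\frac{1-\gamma/8+(1+\eta)t\|e\|_1+C_\eta B\|e\|}{1-\eta}.$$
Since $t\|e\|_1\le CB$, a sufficiently small fixed $\eta$ forces $\|e\|\ge c$. ∎

### Proof of Theorem 4

Let $\mathcal B=\{e:\|e\|\le(1-\gamma)D/\sqrt s\}$. For $e\in\mathcal B$, put
$$\theta=\delta-e=\beta^{(1)}-\beta,\qquad\Lambda(e)=\gamma D+\|e_{S^c}\|_1.$$
Since $D\le\sqrt s\|\delta\|$ and $\|e_S\|_1\le(1-\gamma)D$,
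$$|\theta|_1\ge\gamma d/\kappa,\qquad\|e\|_1\le\Lambda(e)/\gamma,\qquad\|\beta\|_1-\|\beta^{(1)}\|_1\ge\Lambda(e).\tag{C.4}$$

*Step 1. A consequence of optimality.* For $B\ge1$, define $\phi:\mathbb R^{n_1}\to\mathbb R^{n_1}$ by $\phi_i(u)=(2|\epsilon_i^{(1)}|-|u_i|/B)_+$. This map is $1/B$-Lipschitz.

Suppose $\beta\in\mathcal W$ and $e\in\mathcal B$. By (C.1) and (C.4), $\Lambda(e)\le-v^\top X\theta$. We bound the source and target terms of this sum separately.

A source residual equals $x_i^\top\theta+\epsilon_i$. So $v_ix_i^\top\theta<0$ is possible only if $|x_i^\top\theta|\le|\epsilon_i|$, and therefore $-v_ix_i^\top\theta\le|v_i|\phi_i(X^{(1)}\theta)$.

For a target observation, (C.1) gives $-v_ix_i^\top\theta\le v_i(y_i-x_i^\top\beta^{(1)})$. Hence
$$\Lambda(e)\le\|v\|\big\{\|\phi(X^{(1)}\theta)\|+\|y^{(0)}-X^{(0)}\beta^{(1)}\|\big\}.$$
The last norm is $o_p(D\sqrt{\log p})$ by (3), and $\tau^2\ge2\gamma\log p$. Thus w.h.p. every such $e$ satisfies
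$$\|\phi(X^{(1)}\theta)\|\ge c_0\Lambda(e)\sqrt{\log p},\tag{C.5}$$
where $c_0>0$ does not depend on $B$.

*Step 2. W.h.p. no $e\in\mathcal B$ satisfies (C.5).* We introduce the fitted values as a separate variable, as in Zhou et al. (2022). Condition on the source errors, and let $\mathcal A$ be the set of pairs $(e,u)$ with
$$e\in\mathcal B,\qquad\|\phi(u)\|\ge c_0\Lambda(e)\sqrt{\log p}.$$
If (C.5) holds for some $e$, then $\max_{\|v\|\le1}v^\top(X^{(1)}\theta-u)=0$ at some point of $\mathcal A$.

Apply Lemma 2 on $\mathcal A\cap\{\|u\|\le U\}$ and let $U\to\infty$. The probability of this event is at most a constant times the probability that some $(e,u)\in\mathcal A$ satisfies
$$\big\|u-|\theta|_1\zeta\big\|\le|H^\top\theta|,$$
where $\zeta\sim N(0,I)$ and $H\sim N(0,\Sigma_1)$. For such a pair, (C.4) and the monotonicity of $\phi_i$ in $|u_i|$ give
$$c_0\Lambda(e)\sqrt{\log p}\le\|\phi(\gamma d\zeta/\kappa)\|+|H^\top\delta|+\frac{\|H\|_\infty\Lambda(e)}{\gamma B}.$$

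The normal density is bounded, so $\mathbb E\|\phi(\gamma d\zeta/\kappa)\|^2\lesssim Bn_1\sigma_1^3/d$. Also $H^\top\delta=O_p(d)$. By (3), the first two terms on the right are $o_p(D\sqrt{\log p})$.

Finally, $\|H\|_\infty\le2\sqrt{\log p}$ w.h.p. Take $B=\max\{1,4/(\gamma c_0)\}$, so that the last term is at most half the left side. Since $\Lambda(e)\ge\gamma D$, the inequality fails w.h.p. for all $e\in\mathcal B$. With Step 1, this shows that w.h.p. $\mathcal W$ does not meet $\beta^{(0)}+\mathcal B$. ∎
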